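\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\newcommand{\C}{{\mathbb C}}
\newcommand{\D}{{\mathbb D}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\CP}{{\mathbb{CP}}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sm}{\smallsetminus}
\newcommand{\bcal}{\mathcal{B}}
\newcommand{\ccal}{\mathcal{C}}
\newcommand{\dcal}{\mathcal{D}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\kcal}{\mathcal{K}}
\newcommand{\ncal}{\mathcal{N}}
\newcommand{\pcal}{\mathcal{P}}
\newcommand{\rcal}{\mathcal{R}}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\renewcommand{\phi}{\varphi}

\newtheorem{theo}{{\sc Theorem}}[section]
\newtheorem{cor}[theo]{{\sc Corollary}}
\newtheorem{lem}[theo]{{\sc Lemma}}
\newtheorem{prop}[theo]{{\sc Proposition}}

\title[Hole probabilities for holomorphic disks]{Hole probabilities for holomorphic disks and the Kobayashi metric of random hypersurfaces}
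\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $s$ be a Gaussian random section of the $N$-th power of a positive line bundle on a compact K\"ahler manifold of dimension at least two. We estimate the probability that the zero set of $s$, or its complement, contains a holomorphic disk whose derivative at the center has length at least $r$. For large $N$ and all $r\ge CN^{-1/2}(\log N)^{1/4}$, this probability is at most $(1+r^4)^{-cN^2}$. A lower bound of the same form holds for small $r$ on every manifold, and in the whole range if the manifold contains a smooth rational curve. With probability tending to one, the infimum of the ratio of the Kobayashi metric to the ambient metric has the exact order $N^{1/2}(\log N)^{-1/4}$, both on the hypersurface and on its complement.
\end{abstract}

\maketitle

\section{Introduction}

This article gives large deviations estimates for the largest holomorphic disk that misses, or lies in, the zero set of a random holomorphic section. Shiffman, Zelditch and Zrebiec \cite{SZZ} estimated the probability that the zero set misses a fixed domain. Here the hole is not fixed in advance: it ranges over all holomorphic disks in the manifold. The resulting hole probability measures the Kobayashi metric. Our estimates are thus a quantitative form of the hyperbolicity of hypersurfaces of high degree, and they hold uniformly from the typical size of the largest disk up to infinity.

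We first fix notation, which is reviewed in \S\ref{background}. Let $(L,h)$ be a positive Hermitian line bundle over a connected compact complex manifold $M$ of dimension $m\ge2$, with the K\"ahler form $\om=\frac i2\Theta_h$. The $L^2$ norm $\|\cdot\|$ on $H^0(M,L^N)$ induces a Gaussian probability measure $\ga_N$. We write $Z_s$ for the zero set of a section $s$, and $\D$ for the unit disk. For $X\subset M$ we put
$$\rcal(X)=\sup\big\{|\phi'(0)|_\om:\ \phi:\D\to M\ \text{holomorphic},\ \phi(\D)\subset X\big\}.$$
Thus $1/\rcal(X)$ is the infimum of the ratio of the Kobayashi--Royden metric of $X$ to the metric of $M$. The hypersurface $Z_s$ is Kobayashi hyperbolic exactly when $\rcal(Z_s)<\infty$, and its complement is hyperbolically embedded in $M$ exactly when $\rcal(M\sm Z_s)<\infty$; see \cite{Br,Ko}. Both quantities are semicontinuous in $s$, hence measurable.

\begin{theo}\label{main}
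Let $(L,h)\to M$ be as above, and let $X_s$ stand either for $Z_s$ or for $M\sm Z_s$. There are positive constants $c,C,r_0,N_0$, depending only on $(M,L,h)$, such that the following hold for $N\ge N_0$.
\begin{enumerate}
\item[(i)] For all $r\ge CN^{-1/2}(\log N)^{1/4}$,
$$\ga_N\{s:\ \rcal(X_s)\ge r\}\le(1+r^4)^{-cN^2}.$$
\item[(ii)] For $N^{-1/2}\le r\le r_0$,
$$\ga_N\{s:\ \rcal(X_s)\ge r\}\ge(1+r^4)^{-CN^2}.$$
If $M$ contains a smooth rational curve, this holds for all $r\ge N^{-1/2}$.
\end{enumerate}
\end{theo}

For fixed $r$ the speed is $N^2$ in every dimension, while the speed for a fixed open hole is $N^{m+1}$ \cite{SZZ}. Some hypothesis is needed in (ii) for large $r$, since $M$ itself may be hyperbolic. For $M=\CP^m$ the theorem describes the whole tail:

\begin{cor}\label{poly}
Let $s$ be a Gaussian random $\operatorname{SU}(m+1)$ polynomial of degree $N\ge N_0(m)$, where $m\ge2$. Then, with constants depending only on $m$,
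$$-\log\operatorname{Prob}\{\rcal(X_s)\ge r\}\asymp N^2\log(1+r^4)\qquad\text{for } r\ge CN^{-1/2}(\log N)^{1/4}.$$
In particular, the moment $\E\,\rcal(X_s)^p$ is finite for $0<p\le cN^2$ and infinite for $p\ge CN^2$.
\end{cor}

The lower limit on $r$ in Theorem \ref{main}(i) is the true size of the largest disk, on every manifold:

\begin{theo}\label{typical}
With the hypotheses of Theorem \ref{main}, there are $c,C>0$ such that
$$\ga_N\left\{s:\ c\,\frac{(\log N)^{1/4}}{\sqrt N}\le\rcal(X_s)\le C\,\frac{(\log N)^{1/4}}{\sqrt N}\right\}\ge1-N^{-2}\qquad\forall\ N\gg0.$$
\end{theo}

When $m=2$, this gives the order of the maximum of the ratio of the induced metric to the Poincar\'e metric on a random curve.

We also bound the probability of being close to a section for which hyperbolicity fails. Let $\ncal_N$ be the set of $s$ with $\rcal(Z_s)=\infty$ or $\rcal(M\sm Z_s)=\infty$.

\begin{theo}\label{tube}
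With the hypotheses of Theorem \ref{main}, there are $c,C>0$ such that for $N\gg0$,
$$\ga_N\{s:\ \dist(s,\ncal_N)<\ep\}\le\ep^{cN}\qquad\text{for }0<\ep\le e^{-CN}.$$
\end{theo}

Hence $\ncal_N$ has real Hausdorff codimension at least $cN$. This order is sharp if $M$ contains a rational curve, because vanishing on that curve imposes $O(N)$ conditions.

We now compare these results with earlier work. Sodin and Tsirelson \cite{ST} proved that the Gaussian entire function has no zeros in a fixed disk of radius $r$ with probability between $e^{-Cr^4}$ and $e^{-cr^4}$, and Nishry \cite{Ni} found the exact constant. Fixed holes in higher dimensions are treated in \cite{SZZ,Zh}. For small $r$, Theorem \ref{main} says that the $r^4$ law survives when the disk is allowed to vary in an infinite-dimensional family.

The almost sure finiteness of $\rcal(X_s)$ in high degree is not new. Kobayashi's conjecture that general hypersurfaces of high degree are hyperbolic was proved by Siu \cite{Siu} and Brotbek \cite{Bk}, and for complements by Brotbek and Deng \cite{BD}, by means of jet differentials. Polynomial degree bounds are due to B\'erczi and Kirwan \cite{BK}. The recent preprint \cite{KH} takes a probabilistic approach to the conjecture in $\CP^m$, and determines the Hausdorff codimension of the exceptional sets when $m$ is large. The ideas of sampling a random polynomial along holomorphic disks, and of proving hyperbolicity by estimating the size of the exceptional set, appear there. We make no attempt to optimize $N_0$; our subject is the size of $\rcal$. In that direction, Mohsen \cite{Mo} used Donaldson's method to construct special hypersurfaces with $\rcal(Z_s)\le CN^{-1/2}$. By Theorem \ref{typical}, a random hypersurface misses this bound by a factor of order $(\log N)^{1/4}$. A different quantitative measure of hyperbolicity is studied by Dinh, Nguyen and Vu \cite{DNV}. We know of no earlier two-sided estimate for the tail of $\rcal$.

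The upper bound is proved in different ways for small and for large disks. For small disks (\S\ref{s-small}) we use the almost independence of the values of $s$ on a lattice of mesh $N^{-1/2}$, which is the method of \cite{SZZ}, together with a net in the space of disks. A net is too expensive when $r\to\infty$ with $N$ fixed: the logarithm of its cardinality grows quadratically in the logarithm of the precision, while a finite-dimensional Gaussian yields only a linear gain. For large disks we work with the Nevanlinna characteristic
$$T_\phi(b,\rho)=\frac1\pi\int\log^+\frac{\rho}{|t-b|}\ \phi^*\om$$
and prove the following estimate, which is the main step of the article.

\begin{theo}\label{char}
With the hypotheses of Theorem \ref{main}, there are $c,C,T_0,N_0>0$ such that for $N\ge N_0$ and $T\ge T_0$ there is a set $E_{N,T}\subset H^0(M,L^N)$ with $\ga_N(E_{N,T})\le e^{-cN^2T}$ and the following property. If $Z_{s'}$ contains or misses a holomorphic disk $\phi:\D\to M$ with $T_\phi(0,\frac1{100})\ge T$, then every $s$ with $\|s-s'\|\le e^{-CNT}$ lies in $E_{N,T}$.
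\end{theo}

The proof (\S\ref{s-large}) has two parts. First, there are about $\de N$ directions in which a perturbation of $s$ forces the disk to move at speed $e^{\de NT}$. This is an analytic version, for subspaces of codimension $\de N$, of the variational method of Clemens, Ein and Voisin \cite{Cl,Ei,Vo}, which also underlies \cite{Siu}. It makes no smoothness assumption on $Z_s$. That is essential, since nearly singular hypersurfaces are far more likely than the events in question. Second, disks can move that fast only over a set of sections of measure about $e^{-\de^2N^2T}$, multiplied by a B\'ezout number $e^{CNT\log N}$. This is a complex form of Yomdin's quantitative Sard theorem \cite{Yo}. Both exponents are linear in $T$, so the estimate persists as $T\to\infty$.

Two questions remain open. Our constants $c$ and $C$ do not match, and we do not know whether $N^{-2}\log\ga_N\{\rcal(X_s)\ge r\}$ has a limit. It would also be interesting to replace disks by $k$-dimensional balls, and the derivative by the Jacobian. There one may expect the speed $N^{k+1}$.

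\section{Background}\label{background}

The letters $c,C$ denote positive constants that may change from line to line. Unless we say otherwise, they depend only on $(M,L,h)$. We write $D(\rho)=\{t\in\C:|t|<\rho\}$.

The measure $\ga_N$ is the law of $s=\sum c_jS_j$, where $\{S_j\}$ is an orthonormal basis of $H^0(M,L^N)$ and the $c_j$ are independent standard complex Gaussians. The dimension $d_N$ of this space is $O(N^m)$. We put $|s|_*=N^{-m/2}|s|_{h^N}$.

At each $x\in M$ we choose holomorphic coordinates $z$ centered at $x$ and a holomorphic frame $e_L$ with $-\log|e_L|_h=\frac12|z|^2+O(|z|^3)$. They are defined on a ball of fixed radius, with bounds uniform in $x$. Let $P_N(z,w)$ be the modulus of the correlation coefficient of $s(z)$ and $s(w)$. We use the following Szeg\H o kernel asymptotics.

\begin{prop}\label{szego}{\rm\cite{BSZ,SZ1,SZ2}} Uniformly on $M$, as $N\to\infty$:
\begin{enumerate}
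\item[(a)] $\E|s(z)|_*^2=\pi^{-m}+O(N^{-1})$;
\item[(b)] $P_N(z,w)\le2e^{-\frac N2\dist(z,w)^2}+O(N^{-j})$ for every $j$;
\item[(c)] if $s=g\,e_L^N$, then for $u,v$ in a bounded subset of $\C^m$,
$$\pi^mN^{-m}\,\E\Big[g\big(\tfrac u{\sqrt N}\big)\overline{g\big(\tfrac v{\sqrt N}\big)}\Big]=e^{u\cdot\bar v}+O(N^{-1/2}).$$
\end{enumerate}
\end{prop}

In the frame at $z$, Cauchy's inequality and the sub-mean value inequality give
\begin{equation}\label{lip}
\big|\nabla|s|_*\big|(z)\le C\sqrt N\sup_{B(z,N^{-1/2})}|s|_*,\qquad |s(z)|_*^p\le C^pN^m\int_{B(z,N^{-1/2})}|s|_*^p
\end{equation}
for $p\ge1$. Taking expectations in the second inequality and optimizing over $p$, we obtain
\begin{equation}\label{sup}
\ga_N\Big\{\sup_{B(x,r)}|s|_*\ge\la\Big\}\le C(Nr^2)^me^{-c\la^2}\qquad(r\ge N^{-1/2}).
\end{equation}

\subsection*{The cone}
Let $\ccal$ be the complement of the zero section in $L^{-1}$, with the dual norm $|\la|$. A section $s$ of $L^N$ is a holomorphic function on $\ccal$, homogeneous of degree $N$, with $|s(\la)|=|\la|^N|s|_{h^N}$. Since $L$ is ample, the ring $\bigoplus_NH^0(M,L^N)$ has homogeneous generators $x_1,\dots,x_k$ of degrees $a_i\ge1$. They embed $\ccal$ in $\C^k$ as a submanifold of dimension $m+1$, and $\ccal\cup\{0\}$ is an affine variety. Let $a$ be a common multiple of the $a_i$ such that $L^j$ is very ample for all $j\ge a$. We put $y_i=x_i^{a/a_i}$, so that
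$$|\la|^a\asymp\max_i|y_i(\la)|.$$
For points of $\ccal$, $|\cdot|$ always means the dual norm. Tangent vectors are measured in $\C^k$.

A \emph{form of weight $w$} is a weighted homogeneous polynomial of weight $w$ in the $x_i$. Its \emph{norm} is the sum of the moduli of its coefficients. There is a linear map $s\mapsto\hat s$ that extends each section of $L^N$ to a form of weight $N$ and norm at most $C^N\|s\|$. Indeed, by Cartan's Theorem B and the open mapping theorem, a holomorphic function on $\ccal\cup\{0\}$ has an entire extension whose supremum on the unit polydisk is at most $C$ times the supremum of the function on a fixed compact set. Apply this to each $S_j$ and keep the part of weight $N$.

A holomorphic disk $\phi$ in $M$ has holomorphic lifts $f$ to $\ccal$. The function $\log|f|$ is subharmonic with Riesz measure $\frac1\pi\phi^*\om$, and Jensen's formula reads
$$T_\phi(b,\rho)=\frac1{2\pi}\int_0^{2\pi}\log|f(b+\rho e^{i\theta})|\,d\theta-\log|f(b)|.$$
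We also write $T_f$ for $T_\phi$.

Finally, we use Carleson's corona theorem with bounds \cite[Ch.~VIII]{Ga}: if $p_1,\dots,p_l$ are holomorphic on a disk and $K^{-1}\le\max|p_i|\le K$ with $K\ge2$, then $\sum g_ip_i=1$ for some holomorphic $g_i$ with $|g_i|\le K^{C}$, where $C$ depends only on $l$.

\section{Large deviations of the maximum modulus on small disks}\label{s-small}

In this section $r\le r_0$, where $r_0$ is a small constant, and $\nu=Nr^2$. For $x\in M$, let $\dcal_x$ be the set of holomorphic maps $\psi:\D\to B(x,2r)$ with $|\psi'|\le r$ and $|\psi'(0)|\ge r/16$. In the coordinates at $x$, the maps $\psi/r$ are uniformly bounded. The next lemma is a version of \cite[Theorem 3.1]{SZZ} that is uniform over $\dcal_x$.

\begin{lem}\label{max}
For all $\ep,\de\in(0,\frac12)$ there are $c,\nu_0>0$ such that for $\nu\ge\nu_0$ and $N\gg0$,
$$\ga_N\Big\{s:\ \sup_{D(\ep)}|s\circ\psi|_*\le e^{-\de\nu}\ \text{ for some }\psi\in\dcal_x\Big\}\le e^{-c\nu^2}.$$
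\end{lem}

\begin{proof}
We may decrease $\ep$ and $\de$. By Cauchy's inequalities, for small $\ep$ every $\psi\in\dcal_x$ satisfies
$$\dist(\psi(t),\psi(t'))\ge r|t-t'|/64\qquad(t,t'\in D(\ep)).$$
Fix $\psi$, and let $t_1,\dots,t_J$ be the points of $K\nu^{-1/2}(\Z+i\Z)$ in $D(\ep)$, where $K$ is a large constant. Then $c_1\nu\le J\le CN$, with $c_1$ independent of $\de$. By Proposition \ref{szego}(b), in the correlation matrix of the values $s(\psi(t_j))$ the off-diagonal entries of each row have total modulus at most $\frac12$. Its eigenvalues are therefore at least $\frac12$, and the joint density of the normalized values is at most $(2/\pi)^J$. Hence for large $\nu$,
\begin{equation}\label{one}
\ga_N\Big\{\sup_{D(\ep)}|s\circ\psi|_*\le2e^{-\de\nu}\Big\}\le(Ce^{-2\de\nu})^J\le e^{-c_1\de\nu^2}.
\end{equation}

To determine $\psi/r$ on $D(\frac12)$ within $e^{-2\de\nu}$, it suffices to know $C\de\nu$ Taylor coefficients within $ce^{-2\de\nu}$. So $\dcal_x$ has a subset of cardinality at most $e^{C_1\de^2\nu^2}$ that is $re^{-2\de\nu}$-dense for the uniform distance on $D(\frac12)$. Here $C_1$ does not depend on $\de$.

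By \eqref{sup}, we have $|s|_*\le\nu^2$ on $B(x,4r)$ outside a set of measure $C\nu^me^{-c\nu^4}$. For such $s$, by \eqref{lip}, replacing $\psi$ by a nearest element of the subset changes $|s\circ\psi|_*$ on $D(\ep)$ by at most $C\nu^{5/2}e^{-2\de\nu}\le e^{-\de\nu}$. Now take $\de\le c_1/(2C_1)$ and sum \eqref{one} over the subset.
\end{proof}

\begin{prop}\label{small}
There is $\nu_0$ such that for $N\gg0$, $r\le r_0$ and $Nr^2\ge\nu_0$,
$$\ga_N\{\rcal(X_s)\ge r\}\le CN^me^{-cN^2r^4}.$$
\end{prop}

\begin{proof}
Suppose that $\rcal(X_s)\ge r$. Then $X_s$ contains a disk $\phi$, holomorphic near $\overline\D$, with $|\phi'(0)|\ge r/2$. We reparametrize it as in \cite{Br,Za}. Let $t_0$ maximize $(1-|t|)|\phi'(t)|$, and put
$$\psi(t)=\phi\Big(t_0+\frac{rt}{4|\phi'(t_0)|}\Big).$$
Then $|\psi'(0)|=r/4$ and $|\psi'|\le r/2$ on $\D$. So $\psi\in\dcal_x$ for some $x$ in a fixed $r$-dense subset of $M$ with at most $CN^m$ points. There is also a constant $\ep_0<\frac18$ such that $|\psi'|\ge r/8$ for $|t|\le\ep_0$. By \eqref{sup}, we may assume that $|s|_*\le\nu^2$ on $B(x,2r)$.

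It suffices to show that $s$ lies in the event of Lemma \ref{max} for suitable constants $\ep,\de$. This is clear if $s\circ\psi\equiv0$. Otherwise $s\circ\psi$ has no zeros, and
$$\nu^{-1}\log|s\circ\psi|_*=H-U,\qquad U=-r^{-2}\log|e_L\circ\psi|_h,$$
with $H$ harmonic. The function $U$ and its gradient are bounded by $C$, and $\Delta U\ge c$ on $D(\ep_0)$. Moreover, $H-U\le2\nu^{-1}\log\nu$ on $\D$. The mean of $H-U$ on the circle $|t|=\ep_0$ is therefore at most $-2\de$ for a constant $\de>0$, if $\nu_0$ is large. Choose $t_1$ on this circle with $(H-U)(t_1)\le-2\de$.

Harnack's inequality for the positive function $C-H$, together with the gradient bound for $U$, gives $H-U\le-\de$ on a disk about $t_1$ of constant radius $\ep$. The map $t\mapsto\psi(t_1+t/2)$ belongs to $\dcal_x$ and has the required property.
\end{proof}

\section{Large deviations of the characteristic function}\label{s-large}

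This section proves Theorem \ref{char}. None of the constants in it depends on $N$ or $T$.

\subsection{Normalization of large disks}

\begin{lem}\label{norm}
Let $\phi:\D\to M$ be holomorphic.
\begin{enumerate}
\item[(a)] $\log|\phi'(0)|\le a\,T_\phi(0,\frac1{100})+C$.
\item[(b)] If $T_\phi(0,\frac1{100})\ge T>0$, then an affine reparametrization of $\phi$ has a lift $f:D(6)\to\ccal$ with $T_f(0,1)\ge T$ and $-CT\le\log|f|\le0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Embed $M$ in projective space by $L^a$, and represent $\phi$ on $D(\frac1{100})$ by a nowhere zero holomorphic vector function $g$ with $|g|=1$ on the boundary. Then $|g'(0)|\le100$ and $-\log|g(0)|\le aT_\phi(0,\frac1{100})+C$. The claim follows from $|\phi'(0)|\le C|g'(0)|/|g(0)|$.

(b) Start with $(b,\rho)=(0,\frac1{100})$. As long as there is $b'$ with $|b'-b|\le10\rho$ and $T_\phi(b',\rho/2)>T$, replace $(b,\rho)$ by $(b',\rho/2)$. All the disks involved lie in $D(\frac12)$, where $\phi'$ is bounded, so the process stops. After replacing $\phi(t)$ by $\phi(b+\rho t)$, we have
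$$T_\phi(0,1)\ge T,\qquad T_\phi(b',\tfrac12)\le T\quad\text{for }|b'|\le10.$$
The measure $\mu=\frac1\pi\phi^*\om$ then gives mass at most $T/\log2$ to each disk of radius $\frac14$ centered in $D(6)$. So $\mu(D(6))\le CT$. The Green potential $G$ of $\mu$ in $D(6)$ satisfies
$$0\le G(b')\le\int_{D(6)}\log\frac{12}{|t-b'|}\,d\mu(t)\le T_\phi(b',\tfrac12)+\mu(D(6))\log24\le CT.$$
Choose the lift with $\log|f|=-G$.
\end{proof}

\subsection{Obstructions to deforming a large disk}
A \emph{field along $f$} is a holomorphic map $v$ into $\C^k$ such that $v(t)$ is tangent to $\ccal$ at $f(t)$. If $s$ moves in the direction $\sigma$ and $f$ moves in the direction $v$, the derivative of $s(f)$ is $ds(v)+\sigma(f)$.

\begin{lem}\label{obs}
For every $A\ge1$ there are $\de\in(0,1)$ and $B,T_0,N_0>0$ such that the following holds for $T\ge T_0$ and $N\ge N_0$. Let $\|s\|\le e^{\de NT}$, and let $f:D(3)\to\ccal$ be holomorphic with
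$$\big|\log|f|\big|\le AT,\qquad T_f(0,2)\ge T/2.$$
Then every subspace $W\subset H^0(M,L^N)$ of codimension at most $\de N$ contains a unit vector $\sigma$ for which no field $v$ along $f$ satisfies
\begin{equation}\label{deform}
|v|\le e^{\de NT}\quad\text{and}\quad|ds(v)+\sigma(f)|\le e^{-BNT}\qquad\text{on }D(3).
\end{equation}
\end{lem}

\begin{proof}
Suppose that \eqref{deform} is solvable for every unit vector in $W$. Put
$$q=\lfloor\de N\rfloor,\qquad n=N-aq.$$
In this proof $C$ may depend on $A$, but not on $\de$ or $B$, while $C_\de$ may also depend on $\de$. We choose $\de$ small, then $B$ large, and then $T_0,N_0$ large. In particular, we may assume that $C_\de^N\le e^{\de NT}$.

Call a function on $D(3)$ \emph{moderate} if it is bounded by $e^{C\de NT}$, and \emph{negligible} if it is bounded by $e^{(C-B)NT}$. Forms are evaluated along $f$ without further mention. A form of weight at most $Cq$ and norm at most $1$ is moderate. We shall construct moderate fields, almost annihilated by $ds$, whose wedge product violates the maximum principle.

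\smallskip
\emph{Step 1: a path deep inside the disk.} Let $\chi$ be the harmonic function on $D(2)$ with boundary values $\log|f|$, and let $G=\chi-\log|f|$. Then $G(0)\ge T/2$. Let $\Omega$ be the component of $\{G>T/4\}$ containing $0$.

Number the generators so that $|y_1|=\max|y_i|$ at $t=0$. If $\max|y_i|\le2|y_1|$ held throughout $\Omega$, then $G$ would differ by $O(1)$ on $\overline\Omega$ from the harmonic function $\chi-\frac1a\log|y_1|$. For large $T$ this is impossible, since $G=T/4$ on $\partial\Omega$. So we can follow a path in $\Omega$ from $0$ until $\max|y_i/y_1|$ first equals $2$. After renumbering, we obtain a path $\Gamma$ on which
\begin{equation}\label{path}
G>T/4,\qquad\max_i|y_i|\le2|y_1|,\qquad|y_2/y_1|\ \text{takes every value in }[1,2].
\end{equation}

\smallskip
\emph{Step 2: relations with coefficients of low weight.} Choose $n'\in[a,2a)$ congruent to $n$ modulo $a$. Let $\bcal$ be the set of forms $y_i^{(n-n')/a}x^\alpha$, where $1\le i\le k$ and $x^\alpha$ is a monomial of weight $n'$. Let $\bcal_1$ consist of those with $i=1$. Since $L^{n'}$ has no base points,
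\begin{equation}\label{free}
\#\bcal\le C,\qquad\max_{p\in\bcal}|p(\la)|\ge C^{-N}|\la|^n\quad(\la\in\ccal).
\end{equation}

The vector bundle $T\ccal/\C^*$ on $M$ is globally generated after tensoring with $L^{aq_0}$ for a fixed $q_0$. Hence there are fixed holomorphic vector fields $\xi_1,\dots,\xi_l$ that span $T\ccal$ everywhere and raise degrees by $aq_0$. Their components are given by forms. So $\xi_j\hat s$ is a form of weight $N+aq_0$, and its norm is at most $\Lambda:=e^{2\de NT}$.

A monomial of weight at least $kaw$ is divisible by some $y_i^w$. Therefore
\begin{equation}\label{R1}
\Lambda^{-1}\xi_j\hat s=\sum_{i=1}^ky_i^{q+q_0}p_{ji},
\end{equation}
with forms $p_{ji}$ of weight $n$ and norm at most $1$. These are the forms of \emph{level} $0$.

Let $\ell_*$ be the largest integer with $n-\ell_*aq\ge kaq$. If $p=y_1^{\ell q}p'$ has level $\ell<\ell_*$, we decompose $p'$ in the same way and get
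\begin{equation}\label{R2}
y_1^q\,p=\sum_{i=1}^ky_i^q\,p_i.
\end{equation}
The $p_i$ have weight $n$ and norm at most $1$, and they are divisible by $y_1^{(\ell+1)q}$. They are the forms of level $\ell+1$. Finally, if $p=y_1^{\ell_*q}p'$ has level $\ell_*$ and $p_*=y_1^{\ell_*q}p_*'$ belongs to $\bcal_1$, then
\begin{equation}\label{R3}
p_*'\,p=p'\,p_*,
\end{equation}
and $p',p_*'$ have weight less than $(k+1)aq$.

Let $\pcal$ consist of $\bcal$ and the forms of all levels. Since $\ell_*\le C/\de$, we have $\#\pcal\le C_\de$. Each of the relations \eqref{R1}--\eqref{R3} involves at most $k+1$ elements of $\pcal$, with moderate coefficients.

\smallskip
\emph{Step 3: moving into $W$.} The binary forms of degree $q$ make up a space of dimension $q+1$. So for each $p\in\pcal$ there is such a form $Q_p=Q_p(y_1,y_2)$, of norm $1$, with $Q_p\,p\in W$. The section $Q_p\,p$ has $L^2$ norm at most $C^N$. By assumption there is a moderate field $v_p$ such that
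\begin{equation}\label{vp}
ds(v_p)+Q_p\,p\quad\text{is negligible.}
\end{equation}

The polynomial $Q_p(1,\zeta)$ has Mahler measure at least $2^{-q}$. If $\zeta_i$ are its roots, then
$$|Q_p(1,\zeta)|\ge2^{-q}\prod_i\frac{\big||\zeta|-|\zeta_i|\big|}{\max(1,|\zeta_i|)}.$$
The negative part of the logarithm of the right side has integral at most $Cq$ over $|\zeta|\in[1,2]$. Summing over $\pcal$ and using \eqref{path}, we find $t_*\in\Gamma$ at which $|Q_p(1,y_2/y_1)|\ge C_\de^{-N}$ for all $p\in\pcal$.

We now apply a constant dilation of the cone to $f$ and to the $v_p$, so that $y_1=1$ at $t_*$. The dilation factor has modulus between $e^{-CT}$ and $e^{CT}$, and \eqref{vp} is homogeneous. So moderate and negligible quantities remain so, and $G$ is unchanged. Now $f(t_*)$ lies in a fixed compact subset of $\ccal$, and at $t_*$ we have
\begin{equation}\label{good}
y_1=1,\qquad|y_i|\le2,\qquad|Q_p|\ge C_\de^{-N}\quad(p\in\pcal).
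\end{equation}
Fix $p_*\in\bcal_1$ with $|p_*|\ge c$ at $t_*$, and write $v_*=v_{p_*}$. Since $|ds|\le C^N\|s\|$ at $f(t_*)$, it follows from \eqref{vp} that $|v_*(t_*)|\ge e^{-C\de NT}$.

\smallskip
\emph{Step 4: a lower bound at $t_*$.} Put $u_p=v_p/Q_p$. To the relations \eqref{R1}--\eqref{R3} we attach the meromorphic fields
$$\Lambda^{-1}\xi_j+\sum_iy_i^{q+q_0}u_{p_{ji}},\qquad y_1^qu_p-\sum_iy_i^qu_{p_i},\qquad p_*'u_p-p'u_{p_*}.$$
Multiply each of them by the product of its denominators, of which there are at most $k+1$. We obtain a set $\ecal$ of at most $C_\de$ holomorphic fields along $f$. Each $\eta\in\ecal$ is moderate, and $ds(\eta)$ is negligible by \eqref{vp}.

Evaluate at $t_*$ and work modulo $v_*(t_*)$. The fields of the third kind express the $u_p$ of level $\ell_*$ in terms of $\ecal$. Those of the second kind then do the same for the lower levels, and those of the first kind do so for the vectors $\Lambda^{-1}\xi_j$. By \eqref{good}, all the coefficients are bounded by $C_\de^N$.

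The $\xi_j$ span the tangent space, uniformly on compact sets. So some $m$ of them satisfy $|\xi_{j_1}\wedge\dots\wedge\xi_{j_m}\wedge v_*|\ge c|v_*|$ at $t_*$. Expanding this product, we find $\eta_1,\dots,\eta_m\in\ecal$ such that $\boldsymbol\eta=\eta_1\wedge\dots\wedge\eta_m$ satisfies
\begin{equation}\label{big}
|\boldsymbol\eta\wedge v_*|(t_*)\ge e^{-C\de NT}.
\end{equation}

\smallskip
\emph{Step 5: the maximum principle.} For $p\in\bcal$, put
$$\Phi_p=\Big(\prod_{\tilde p\in\bcal\sm\{p\}}Q_{\tilde p}\Big)\,\boldsymbol\eta\wedge v_p.$$
This is a moderate holomorphic function with values in $\bigwedge^{m+1}\C^k$. Since $\dim\ccal=m+1$, we have $\boldsymbol\eta\wedge v_p\wedge v_{\tilde p}=0$. Contracting this identity with $ds$ and using \eqref{vp}, we see that $\tilde p\,\Phi_p-p\,\Phi_{\tilde p}$ is negligible for all $p,\tilde p\in\bcal$.

By \eqref{free} and the corona theorem, there are holomorphic functions $g_p$ on $D(3)$ with $\sum_{\bcal}g_p\,p=1$ and $|g_p|\le e^{CNT}$. Let $\Phi=\sum_\bcal g_p\Phi_p$. Then $p\,\Phi-\Phi_p$ is negligible for each $p\in\bcal$. By \eqref{free} again,
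$$|\Phi|\le e^{C\de NT}|f|^{-n}\qquad\text{on }D(3).$$
The function $\log|\Phi|$ is subharmonic, and the Poisson integral of $\log|f|$ in $D(2)$ has the value $G(t_*)+O(1)\ge T/5$ at $t_*$. Since $n\ge N/2$, we conclude that
$$|\Phi_{p_*}(t_*)|\le e^{(C\de-1/10)NT}+e^{(C-B)NT}.$$
But \eqref{good} and \eqref{big} give $|\Phi_{p_*}(t_*)|\ge e^{-C\de NT}$. This is a contradiction for small $\de$ and large $B$.
\end{proof}

\subsection{A volume estimate}
The next lemma converts obstructions into probability. It rests on two classical consequences of Lelong's monotonicity formula (see \cite[\S\S15, 17]{Ch}). In a ball of radius $\rho$, a closed analytic subset of pure dimension $p$ through the center has volume at least $(\pi\rho^2)^p/p!$. In the same ball, an algebraic variety of dimension $p$ and degree $d$ has volume at most $d\,(\pi\rho^2)^p/p!$.

\begin{lem}\label{sard}
Let $\Psi(s,P)$ be a polynomial map of degree at most $\kappa$ from $\C^D\times\C^n$ to $\C^{n'}$ whose first $n$ components are the coordinates of $P$. Let $V(s,P)$ be $\partial_s\Psi$ followed by the orthogonal projection onto the orthogonal complement of the image of $\partial_P\Psi$. Let $1\le q\le D$ and $\Lambda>0$, and let $E\subset\C^D$ be a Borel set such that for each $s\in E$:
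\begin{enumerate}
\item[(a)] $|\Psi(s,P)|\le1$ for some $P$;
\item[(b)] whenever $|\Psi(s,P)|<2$, the $q$-th largest singular value of $V(s,P)$ is at least $\Lambda$.
\end{enumerate}
Then the standard Gaussian measure $\ga(E)$ is at most $D^q(4\kappa)^{n+q}\Lambda^{-2q}$.
\end{lem}

\begin{proof}
Let $J$ be the Gram determinant of the columns of $\partial_P\Psi$. For a set $I$ of $q$ indices, let $J_I$ be the Gram determinant of these columns together with the $\partial\Psi/\partial s_i$, $i\in I$. Then $J_I/J$ is the principal minor of $V^*V$ indexed by $I$. By (b), $\sum_IJ_I\ge\Lambda^{2q}J$ whenever $s\in E$ and $|\Psi|<2$.

For $s\in E$, the image of $\Psi(s,\cdot)$ is a closed submanifold of dimension $n$ that meets the closed unit ball. Hence $\int_{|\Psi|<2}J\,dP\ge\pi^n/n!$, and so
$$\ga(E)\,\Lambda^{2q}\,\frac{\pi^n}{n!}\le\sum_I\iint_{|\Psi|<2}J_I\,dP\,d\ga(s).$$
Fix $I$ and the coordinates $s_i$ with $i\notin I$. The Gaussian density in the remaining coordinates $s_I$ is at most $\pi^{-q}$. The Lebesgue integral of $J_I$ over $\{|\Psi|<2\}$ is the volume, with multiplicity, of the image of $(s_I,P)\mapsto\Psi$ in the ball of radius $2$. By B\'ezout's theorem it is at most $\kappa^{n+q}(4\pi)^{n+q}/(n+q)!$. There are at most $D^q$ sets $I$.
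\end{proof}

\subsection{Polynomial approximation of disks}
Hypothesis (b) of Lemma \ref{sard} must hold throughout a large ball of perturbations of the disk. To keep all these perturbations away from the vertex of the cone, we use Jouanolou's device and pass to the smooth affine variety
$$Y=\Big\{(x,x')\in\ccal\times\C^k:\ \sum x_ix_i'=1\Big\}\subset\C^{2k}.$$
Let $\Xi$ be a vector of generators of its ideal $\mathcal I$.

\begin{lem}\label{retract}
For some $C$, there is a holomorphic map $\varpi$ from $\{z\in\C^{2k}:|\Xi(z)|<(2+|z|)^{-C}\}$ to $Y$ of the form $\varpi(z)=z+\beta(z)\Xi(z)$, where $\beta$ is a holomorphic matrix with $|\beta|+|d\beta|\le(2+|z|)^C$.
\end{lem}

\begin{proof}
Since $Y$ is smooth, the algebra homomorphism $\C[z]/\mathcal I^2\to\C[z]/\mathcal I$ has a section. Thus there is a polynomial map $\vartheta(z)=z+\beta_0(z)\Xi(z)$ with $\Xi\circ\vartheta=\alpha\,\Xi$, where the matrix $\alpha$ has entries in $\mathcal I$.

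Suppose that $|\Xi(z)|<(2+|z|)^{-C}$ with $C$ large. By induction, the iterates $z_j=\vartheta^j(z)$ stay within distance $1$ of $z$ and satisfy $|\alpha(z_j)|\le\frac12$. They converge to a point $\varpi(z)$ of $Y$, and we can take
$$\beta(z)=\sum_{j\ge0}\beta_0(z_j)\,\alpha(z_{j-1})\cdots\alpha(z_0).$$
The bound on $d\beta$ follows from Cauchy's inequalities after increasing $C$.
\end{proof}

\begin{prop}\label{level}
For every $A_0\ge1$ there are $c,B_0,T_0,N_0>0$ such that the following holds for $T\ge T_0$, $N\ge N_0$ and $b\in\{0,1\}$. Outside a set of sections $s$ of measure at most $e^{-cN^2T}$, there is no holomorphic $f:D(5)\to\ccal$ with
\begin{equation}\label{adm}
\big|\log|f|\big|\le A_0T,\qquad T_f(0,1)\ge T,\qquad|s(f)-b|\le e^{-B_0NT}.
\end{equation}
\end{prop}

\begin{proof}
Constants may depend on $A_0$. We choose them in the order $A_1$, $A$, $K$, $(\de,B)$, $B_0$, and take $T_0,N_0$ large at the end.

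By the corona theorem, a map $f$ as in \eqref{adm} lifts to $F:D(5)\to Y$ with Euclidean norm $|F|\le e^{(A_1-1)T}$. We take $A_1$ so large that moving a value of $f$ within $\ccal$ by a Euclidean distance $4e^{-A_1T}$ changes $\log|f|$ by $O(1)$. By the equation of $Y$, there is $A$ such that every $(x,x')\in Y$ of Euclidean norm at most $5e^{A_1T}$ has $\big|\log|x|\big|\le AT$.

Let $t_0=0$, and let $t_1,\dots,t_K$ be the $K$-th roots of unity. We take $K$ so large that
\begin{equation}\label{quad}
\Big|\chi(0)-\frac1K\sum_{j=1}^K\chi(t_j)\Big|\le\frac T4
\end{equation}
for every harmonic $\chi$ on $D(2)$ with $|\chi|\le AT$. Let $\de,B$ be given by Lemma \ref{obs} for this $A$. We discard the sections with $\|s\|>e^{\de NT}$, which have measure at most $d_N\exp(-e^{2\de NT}/d_N)\le e^{-N^2T}$.

\smallskip
\emph{The map $\Psi$.} Suppose that \eqref{adm} holds. By Jensen's formula, after rotating the disk we may assume that
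\begin{equation}\label{cert}
\frac1K\sum_{j=1}^K\log|f(t_j)|-\log|f(t_0)|\ge T.
\end{equation}
Choose $w=(w_0,\dots,w_K)$ from a fixed grid of $e^{CT}$ points so that $|F(t_j)-w_j|\le e^{-(A_1+1)T}$. We consider only those $w$ that arise in this way.

Put $\ep=e^{-(B_0-1)NT}$. For polynomial maps $P:\C\to\C^{2k}$ of degree at most $d$, define
$$\Psi_w(s,P)=\Big(e^{-A_1T}P,\ \ \frac{\Xi(P)}\ep,\ \ \frac{\hat s(P)-b}\ep,\ \ \big(e^{A_1T}(P(t_j)-w_j)\big)_{j=0}^K\Big).$$
Here $\hat s$ is applied to the first $k$ components of $P$. The first three entries are polynomials in $t$, and we give them the normalized $L^2$ norm on the circle $|t|=4$. On $D(3)$, a polynomial is bounded by twice this norm. In orthonormal coordinates for $s$ and for $e^{-A_1T}P$, the map $\Psi_w$ has the form required by Lemma \ref{sard}, with $\kappa=N+1$ and $n=2k(d+1)$.

The Taylor polynomial $P_0$ of $F$ of degree $d$ satisfies $|P_0-F|\le5e^{A_1T}(4/5)^d$ on $D(4)$. The Lipschitz constants of $\Xi$ and $\hat s$ on the relevant ball are at most $e^{CNT}$. So we may take $d=\lceil C'NT\rceil$, with $C'$ depending on $B_0$, to get $|\Psi_w(s,P_0)|\le1$. Thus $s$ belongs to the compact set
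$$E_w=\big\{s:\ \|s\|\le e^{\de NT},\ \ |\Psi_w(s,P)|\le1\ \text{for some }P\big\}.$$

\smallskip
\emph{The perturbed disks are large.} Let $s\in E_w$ and $|\Psi_w(s,P)|<2$. On $D(3)$ we have $|P|\le4e^{A_1T}$ and $|\Xi(P)|\le4\ep$. So $\widetilde F=\varpi\circ P$ is a holomorphic map from $D(3)$ to $Y$ with $|\widetilde F-P|\le e^{CT}\ep$. Its projection $\tilde f$ to $\ccal$ satisfies $\big|\log|\tilde f|\big|\le AT$.

If $F$ is any disk that gives rise to $w$, then $|\widetilde F(t_j)-F(t_j)|\le4e^{-A_1T}$. So $\tilde f$ satisfies \eqref{cert} up to $O(1)$. The harmonic function $\chi$ on $D(2)$ with boundary values $\log|\tilde f|$ majorizes $\log|\tilde f|$. By \eqref{quad},
$$T_{\tilde f}(0,2)=\chi(0)-\log|\tilde f(0)|\ge\tfrac34T-O(1)\ge\tfrac12T.$$
Hence Lemma \ref{obs} applies to $\tilde f$.

\smallskip
\emph{The singular values are large.} Put $q=\lfloor\de N\rfloor$ and $\Lambda=e^{\de NT/2}$. Suppose that the $q$-th singular value of $V(s,P)$ is less than $\Lambda$. Then there is a subspace $W$ of codimension less than $q$ with the following property: for every unit vector $\sigma\in W$ there is $\dot P$ with $|\partial_s\Psi_w\,\sigma+\partial_P\Psi_w\,\dot P|\le\Lambda$. On $D(3)$ this gives
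$$|\dot P|\le2\Lambda e^{A_1T},\qquad|d\Xi(P)\dot P|\le2\ep\Lambda,\qquad|d\hat s(P)\dot P+\hat\sigma(P)|\le2\ep\Lambda.$$
The vector $d\varpi(P)\dot P$ is tangent to $Y$, and by Lemma \ref{retract} it differs from $\dot P$ by at most $e^{CT}\ep\Lambda$. Its projection $v$ to $\C^k$ is therefore a field along $\tilde f$ with
$$|v|\le e^{\de NT},\qquad|ds(v)+\sigma(\tilde f)|\le e^{CNT}\ep.$$
Here $C$ does not depend on $B_0$. For $B_0\ge B+C+1$ this contradicts Lemma \ref{obs}.

\smallskip
Both hypotheses of Lemma \ref{sard} now hold for $E_w$, and so
$$\ga_N(E_w)\le d_N^{\,q}(4N+4)^{n+q}e^{-\de qNT}\le\exp\big(C''NT\log N-\tfrac12\de^2N^2T\big).$$
Summing over the $e^{CT}$ values of $w$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{char}}
We put into $E_{N,T}$ all sections of norm at least $e^{NT}-1$, so we may assume that $\|s'\|\le e^{NT}$. Let $f:D(6)\to\ccal$ be given by Lemma \ref{norm}(b), so that $-A_0T\le\log|f|\le0$ for a constant $A_0$. Let $B_0$ be the corresponding constant of Proposition \ref{level}.

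If $|s'(f)|\le\frac12e^{-B_0NT}$ on $D(5)$, then every $s$ within $e^{-CNT}$ of $s'$ satisfies \eqref{adm} with $b=0$, provided $C$ is large.

Otherwise $s'(f)$ has no zeros. Then $2NT-\log|s'(f)|$ is a positive harmonic function on $D(6)$, and it is at most $(B_0+3)NT$ at some point of $D(5)$. By Harnack's inequality, $\big|\log|s'(f)|\big|\le CNT$ on $D(5)$. Dilating $f$ by a holomorphic branch of $s'(f)^{-1/N}$, we obtain another lift $f_1$ of the same disk with
$$s'(f_1)=1,\qquad\big|\log|f_1|\big|\le A_0'T\quad\text{on }D(5).$$
Let $B_0'$ correspond to the constant $A_0'$. If $C$ is large, every $s$ within $e^{-CNT}$ of $s'$ satisfies \eqref{adm} for $f_1$, with $b=1$ and the constants $A_0',B_0'$. We add the two exceptional sets of Proposition \ref{level} to $E_{N,T}$.\qed

\section{Proof of the main results}

\subsection{Construction of disks}
All our lower bounds use one criterion. Let $F(t,w)$ be holomorphic near the closed unit bidisk. We call $F$ \emph{flat} if for some $K\ge1$ and $\beta\in[K^{-1},1]$ we have, on the bidisk,
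\begin{equation}\label{flat}
|F|\le K,\qquad|F(t,0)|\le\frac{K^{-3}}{100},\qquad|\partial_wF(t,0)-\beta|\le\frac{K^{-3}}{100}.
\end{equation}
In that case $|F-\beta w|<\beta\rho$ on the circle $|w|=\rho:=\beta/(8K)$. So $F(t,\rho)\ne0$ for $t\in\D$. By Rouch\'e's theorem, $F(t,\cdot)$ has exactly one zero $w(t)$ in $D(\rho)$, and it depends holomorphically on $t$. Thus both the zero set of a flat function and its complement contain holomorphic graphs over $\D$.

\begin{lem}\label{lower}
Let $A\ge4$ and $\nu\ge1$. Let $s\mapsto F_s$ be a linear map from $H^0(M,L^N)$ to the functions holomorphic near $\{|t|\le A,\ |w|\le4\}$, with $\E|F_s|^2\le A^{2\nu}$ on this set. Suppose that there are $S$ with $\|S\|\le1$ and $\beta\in[A^{-\nu},1]$ such that
$$|F_S(t,0)|+|\partial_wF_S(t,0)-\beta|\le A^{-15\nu}\qquad(|t|\le1).$$
Then $F_s$ is flat with probability at least $A^{-C\nu^2}$, where $C$ is an absolute constant.
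\end{lem}

\begin{proof}
The coefficient $a_{jl}(s)$ of $t^jw^l$ in $F_s$ is a centered Gaussian with standard deviation at most $A^{\nu-j}4^{-l}$. Let $\kcal$ be the symmetric set of sections for which
$$|a_{jl}|\le2^{-j}A^{-15\nu}\quad(l\le1),\qquad|a_{jl}|\le2^{-j-l}A^\nu\quad(l\ge2).$$
\v Sid\'ak's inequality \cite{Si} states that $\operatorname{Prob}\{|Y_i|\le c_i\ \forall i\}\ge\prod_i\operatorname{Prob}\{|Y_i|\le c_i\}$ for centered, jointly Gaussian real variables. We apply it to the real and imaginary parts of the $a_{jl}$, with the thresholds halved.

For $l\ge2$, the ratio of the threshold to the standard deviation is at least $2^{j+l}$. For $l\le1$, it is at least $A^{j/2-16\nu}$. So the factors with $l\le1$ and $j\le32\nu$ are each at least $A^{-C\nu}$, and the product of the others is at least $c$. Hence $\ga_N(\kcal)\ge A^{-C\nu^2}$.

By the symmetry of $\kcal$, we have $\ga_N(S+\kcal)\ge e^{-\|S\|^2}\ga_N(\kcal)$. Since $|F_S|\le A^\nu$, every $s\in S+\kcal$ satisfies \eqref{flat} with $K=A^{3\nu}$.
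\end{proof}

\subsection{Completion of the proofs}

\subsubsection{Proof of Theorem \ref{main}(i)}
For $r\le r_0$, the claim follows from Proposition \ref{small}, since the factor $N^m$ is absorbed when $N^2r^4\ge C\log N$. For $r$ larger than a suitable constant $r_1$, Lemma \ref{norm}(a) lets us apply Theorem \ref{char} with $T=\frac1{2a}\log r$. This gives the bound $r^{-cN^2}$. For $r_0\le r\le r_1$, we use the bound at $r_0$.\qed

\subsubsection{Proof of Theorem \ref{main}(ii) for small $r$}
Fix $x\in M$, with its coordinates and frame. Cut off the local section $z_2e_L^N$ and correct it by H\"ormander's $L^2$ estimate. This gives a peak section $S'$ with $\|S'\|\le CN^{-(m+1)/2}$ and $|S'-z_2e_L^N|_{h^N}\le e^{-c_0N}$ on a fixed ball about $x$. Put
$$F_s(t,w)=N^{-m/2}\,(s/e_L^N)(2rt,rw,0,\dots,0).$$
We take $A=4$ and $\nu=C_2Nr^2$, with $C_2$ large. Then $\E|F_s|^2\le A^{2\nu}$ by Proposition \ref{szego}(a).

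Since $r\sqrt N\ge1$, a multiple $S$ of $S'$ has $\|S\|\le1$ and $F_S=\beta w+O(e^{-c_0N/2})$, with a constant $\beta\in(0,1]$. The hypotheses of Lemma \ref{lower} hold if $r_0$ is small. The resulting graphs are disks in $Z_s$ and in $M\sm Z_s$ whose first coordinate is $2rt$, so their derivatives at $0$ have length at least $r$. Hence $\ga_N\{\rcal(X_s)\ge r\}\ge e^{-CN^2r^4}$.\qed

\subsubsection{Proof of Theorem \ref{main}(ii) for large $r$}
Let $\Gamma:\CP^1\to M$ be an embedding. For large $j$, every section of $L^j$ on this curve extends to $M$. Fix such a $j\ge a$, and choose sections $\sigma$ of $L^j$ and $\sigma'$ of $L^{j+1}$ that vanish on the curve only at $\Gamma(\infty)$. Then $U=\{\sigma\sigma'\ne0\}$ is a smooth affine variety, and $\Gamma(\C)$ is a closed smooth curve in it. The conormal bundle of this curve is algebraically trivial. So there are regular functions $\zeta,g$ and a regular vector field $\xi$ on $U$ with
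$$\zeta(\Gamma(\tau))=\tau,\qquad g(\Gamma(\tau))=0,\qquad(\xi g)(\Gamma(\tau))=1\qquad(\tau\in\C).$$

Embed $U$ as a closed subvariety of an affine space, with $\zeta$ as one coordinate. Both $\Gamma$ and $\xi$ have polynomial growth. Hence there is a constant $C_3$ such that for every $A\ge4$ the flow
$$\Theta(t,w)=\exp(A^{-C_3}w\,\xi)\,\Gamma(At)$$
is defined near $\{|t|\le A,\ |w|\le4\}$ and stays within distance $1$ of $\Gamma(At)$.

For large $N$, we can choose a product $e_N$ of powers of $\sigma$ and $\sigma'$ that is a section of $L^N$, with both exponents so large that $g\,e_N$ is holomorphic on $M$. Put $F_s=(s/e_N)\circ\Theta$. The quotients by $\sigma$ of the sections of $L^j$ are regular on $U$, so $1/|\sigma|_{h^j}$ has polynomial growth; the same holds for $\sigma'$. Thus $\E|F_s|^2\le A^{2\nu}$ with $\nu=CN$. The section $S=C^{-N}g\,e_N$ satisfies
$$\|S\|\le1,\qquad F_S(t,0)=0,\qquad\partial_wF_S(t,0)=C^{-N}A^{-C_3}.$$
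By Lemma \ref{lower}, after enlarging the constant in $\nu$, the function $F_s$ is flat with probability at least $A^{-CN^2}$.

The images of the two graphs under $\Theta$ are disks $\phi$ with $|\zeta(\phi(t))-At|\le1$, and $\phi(0)$ lies in a fixed compact subset of $U$. So $|\phi'(0)|\ge cA$. Taking $A=C(1+r)$ proves the claim for $r\ge r_0$.\qed

\smallskip
Corollary \ref{poly} is the case $M=\CP^m$, $L=\mathcal O(1)$, with the Fubini--Study metric. The statement about moments follows by integrating the tail bounds.

\subsubsection{Proof of Theorem \ref{typical}}
The upper bound follows from Theorem \ref{main}(i). For the lower bound, let $Nr^2=\nu=\eta\sqrt{\log N}$, where $\eta$ is small. The constants below do not depend on $\eta$.

Choose $J=\lfloor\sqrt N\rfloor$ points of $M$ at mutual distances at least $cN^{-1/4}$. In the coordinates and frame at the $i$-th point, write
$$F_i(t,w)=\Big(\frac\pi N\Big)^{m/2}\frac s{e_L^N}\Big(2rt,\frac w{\sqrt N},0,\dots,0\Big)=\sum_{j,l}Y^i_{jl}\,\frac{(2\sqrt\nu\,t)^jw^l}{\sqrt{j!\,l!}}.$$
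By \eqref{sup}, we have $\sup_M|s|_*\le\log N$ outside a set of measure $O(N^{-3})$. For such $s$ and large $N$, every $F_i$ is bounded by $K=e^{C\nu}$ on $\{|t|\le2,\ |w|\le1\}$. So there is $n=\lceil C\nu\rceil$ such that the terms with $j>n$ contribute at most $K^{-3}/200$ to $F_i(t,0)$ and to $\partial_wF_i(t,0)$ on $\overline\D$.

Let $Y^i=(Y^i_{jl})_{j\le n,\,l\le1}$. Let $\mathcal A_i$ be the event that $Y^i_{01}-1$ and all the other entries of $Y^i$ have modulus at most $e^{-C_4\nu}$. If $C_4$ is large, then $\mathcal A_i$ and the bound on $s$ imply that $F_i$ is flat with $\beta=1$. In that case $\rcal(X_s)\ge r$.

We have $n!=N^{o(1)}$. So by Proposition \ref{szego}(b),(c) and Cauchy's inequalities, each $Y^i$ has covariance matrix $I+o(1)$ in operator norm, and the covariances between entries of different $Y^i$ are $O(N^{-10})$. Condition on values of $Y^1,\dots,Y^{i-1}$ of norm at most $N$. Then $Y^i$ is Gaussian with mean $o(1)$ and covariance $I+o(1)$. The conditional probability of $\mathcal A_i$ is therefore at least
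$$\big(c\,e^{-2C_4\nu}\big)^{2n+2}\ge e^{-C\nu^2}=N^{-C\eta^2}\ge N^{-1/4},$$
if $\eta$ is small. The probability that no $\mathcal A_i$ occurs is thus at most
$$(1-N^{-1/4})^J+\ga_N\big\{\max_i|Y^i|>N\big\}=O(N^{-3}).$$
This proves the theorem.\qed

\subsubsection{Proof of Theorem \ref{tube}}
Let $s'\in\ncal_N$. By Lemma \ref{norm}(a), $Z_{s'}$ contains or misses disks for which $T_\phi(0,\frac1{100})$ is arbitrarily large. Let $c,C,T_0$ be the constants of Theorem \ref{char}, and define $T$ by $\ep=e^{-CNT}$. If $\ep\le e^{-CT_0N}$, the $\ep$-neighborhood of $\ncal_N$ is contained in $E_{N,T}$. Its measure is therefore at most $e^{-cN^2T}=\ep^{cN/C}$.\qed

\end{document}
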